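# No algorithm converges on every convex linear-quadratic optimal control problem with joint control and state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-horizon convex linear-quadratic (LQ) optimal control problem with constant data, mixed polyhedral constraints and a continuous feasible control. Han, Camlibel, Pang and Heemels proved that time stepping converges under a primal matrix condition (D) together with a dual matrix condition (E), and asked whether less would do. We show that either condition alone makes the optimal values of a penalized time-stepping scheme converge. When both are dropped, no algorithm converges in general: there is a problem with rational data whose optimal value is not the limit of any computable sequence. This holds for integrable and for bounded controls. A second example does the same for the relaxed value, in which constraint violations need only tend to zero. For square-integrable controls, two nested limits always recover the value. For integrable controls, no fixed number of nested limits covers all dimensions, because every arithmetical number in $[0,1]$ is an optimal value. We also characterize the optimal values in $[0,1]$ of rational problems under (D) and under (E). Finally, even under both conditions, no algorithm approximates the optimal states of all such problems at a computable rate.

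**Keywords:** linear-quadratic optimal control; state constraints; time-stepping methods; computability; iterated limits

## 1. Introduction

A finite-dimensional convex quadratic program (QP) with rational data can be solved exactly, however degenerate it is. Its continuous-time counterpart is the LQ optimal control problem with polyhedral constraints. In practice, and in model predictive control (MPC) in particular, this problem is replaced by QPs on finer and finer time grids. One would like to know that these QPs approach the problem they replace.

Han, Camlibel, Pang and Heemels [10] proved such a result without strict convexity and without bounded constraints. Their primal condition (D) excludes unbounded control directions that carry no quadratic cost. Their dual condition (E) excludes, in effect, pure state constraints that the control can influence. They left open whether weaker conditions ensure convergence, whether pure state constraints can be covered, and whether convergence rates exist.

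We answer these questions for constant data, as far as optimal values and states are concerned. For rational problems with a continuous feasible control and a finite optimal value, the outcome is as follows.

| Assumed | The optimal value |
|---|---|
| (D) and (E) | is the limit of penalized time stepping, with error $O(h)$ |
| (D) | is that limit, but can be any lower semicomputable number in $[0,1]$ |
| (E) | is that limit, but can be any upper semicomputable number in $[0,1]$ |
| neither | need not be the limit of any computable sequence |

The last row is the main result. It is stronger than undecidability or the absence of an error bound, both of which leave room for a method that converges slowly. It applies to every discretization, mesh refinement, relaxation and regularization that can be programmed.

The proof makes the constraints compute. Constant linear inequalities can force a control to switch at the times $2-2^{1-j}$, and this clock drives an infinite computation within a finite horizon. Because states are continuous, one additional unbounded control lets the constraints require that a sequence tend to zero. A convex problem can therefore take a limit and pass it to another computation as input.

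Section 2 discusses earlier work. Sections 3 and 4 state the problem and the facts we use. Section 5 presents the scheme and the main theorem, whose positive part is proved in Section 6. Section 7 contains the construction, and Section 8 derives the negative results from it.

## 2. Literature review and summary of contributions

Convergence of discretized control problems under compactness assumptions goes back to work such as [5]. Error estimates for state constraints under coercivity and independence assumptions are given in [6]. Conditions resembling (D) and (E) occur in the duality theory of continuous linear programs [9]; see [17] for constant coefficients under a Slater condition. Our positive result uses classical penalty and Ritz arguments. Its role is to locate the threshold at which convergence becomes impossible.

Undecidability in control is surveyed in [4]. Reachability for discrete-time linear systems with certain nonconvex input sets is undecidable [7], and so is global stability of linear MPC [13]. Termination of linear constraint loops has recently been shown undecidable over the integers [21] and decidable over the reals [22]. These results concern decisions about unbounded discrete time. They do not exclude convergent approximation of a finite-horizon convex problem.

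Measuring a problem by the number of nested limits needed to solve it is the idea of the solvability complexity index [3]. The closest precedent for our lower bound is due to Asarin and Maler [1]. They used accumulating switching times to recognize all arithmetical sets with piecewise-constant vector fields. Their dynamics are discontinuous and nonconvex, whereas our feasible trajectories form a convex set described by one polyhedron.

We borrow several devices: the Cantor-set coding of stacks [18], big-$M$ encodings of logical conditions [2], and the lifting of configurations onto a strictly convex curve, used for a different purpose in [14]. Accumulating switches in optimal control go back to Fuller [8].

Our contributions are the following.

- We prove that the class of convex LQ problems with constant rational data admits no convergent algorithm. With integrable controls, it admits no procedure with a fixed number of nested limits either.
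- We show that each of (D) and (E) restores convergence of values, and we determine what each leaves uncomputable. Condition (D) permits pure state constraints of any order.
- We show that the convergence of states in [10] has no computable rate valid for all problems, even with box constraints only.

## 3. The LQ optimal control problem

The problem is

$$
\begin{aligned}
\text{minimize}\quad & J(u)\triangleq c^{\mathrm T}x(T)+\tfrac12x(T)^{\mathrm T}Sx(T)+\int_0^T\Big[p^{\mathrm T}x+q^{\mathrm T}u+\tfrac12\begin{pmatrix}x\\u\end{pmatrix}^{\mathrm T}\Xi\begin{pmatrix}x\\u\end{pmatrix}\Big]dt\\
\text{subject to}\quad & x(0)=\xi,\qquad \dot x=Ax+Bu+r,\qquad Cx+Du+f\ge0\quad\text{a.e.},
\end{aligned}\tag{1}
$$

where $\Xi=\begin{bmatrix}P&Q\\Q^{\mathrm T}&R\end{bmatrix}$ and all data are constant. As in [10], controls are integrable and states are absolutely continuous. The problem is *rational* if all its data, including $T$ and $\xi$, are rational.

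We write $x_u$ for the state generated by $u$ and $\|\cdot\|$ for the $L^2$ norm. The constraint violation is
$$\rho_u\triangleq|(Cx_u+Du+f)^-|,\qquad z^-\triangleq\max(0,-z).$$
Let $V\le V_2\le V_\infty$ be the infima of $J$ over the feasible controls in $L^1$, $L^2$ and $L^\infty$, respectively. The *relaxed value* is
$$V_{\rm rel}\triangleq\lim_{\varepsilon\downarrow0}\ \inf\{J(u): u\in L^2,\ \|\rho_u\|\le\varepsilon\}.$$
Its minimizing sequences may develop impulses of any order. The letter $K$ denotes constants that depend only on the problem and may change from line to line.

### 3.1 Model assumptions

We keep the labels of [10]. Its assumption (B), the Lipschitz continuity of $p,q,r$, is automatic here.

- **(A)** $S$ and $\Xi$ are symmetric positive semidefinite.
- **(C)** There is a continuous feasible control.
- **(D)** $[Ru=0,\ Du\ge0]$ implies $u=0$.
- **(E)** $[D^{\mathrm T}\mu=0,\ \mu\ge0]$ implies $(CA^iB)^{\mathrm T}\mu=0$ for all $i\ge0$.

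Under (A) we have $J=\Lambda+\frac12\Theta^2$. Here $\Lambda$ is affine and continuous on $L^1$, and $\Theta(u)$ is the Hilbert norm of $(S^{1/2}x_u(T),\,\Xi^{1/2}(x_u,u))$. On $L^2$, this pair is a continuous affine function $Lu+l$.

### 3.2 On conditions (D) and (E)

**Lemma 3.1.** *Under (A) and (D), every sublevel set of $J(u)+\frac12\|\rho_u\|^2$ in $L^1$ is a bounded subset of $L^2$.*

*Proof.* The continuous, positively homogeneous function $|\Xi^{1/2}(0,u)|+|(Du)^-|$ vanishes only at $u=0$. Hence, pointwise,
$$|u|\le K\big(1+|x_u|+|\Xi^{1/2}(x_u,u)|+\rho_u\big).$$
Gronwall's inequality gives $\|u\|\le K(1+\Theta(u)+\|\rho_u\|)$. Since $|\Lambda(u)|\le K(1+\|u\|)$, the quantities $\Theta(u)$, $\|\rho_u\|$ and $\|u\|$ are bounded on each sublevel set. ∎

**Lemma 3.2.** *Let (A), (C) and (E) hold.*

(a) *For every integrable $u$ there is a feasible $\hat u$ with $\|\hat u-u\|\le K\|\rho_u\|$ and $\|\hat u-u\|_\infty\le K\|\rho_u\|_\infty$.*

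(b) $V=V_\infty$.

*Proof.* (a) Let $U(x)=\{u:Cx+Du+f\ge0\}$. Let $\mathcal R$ be the span of the columns of the matrices $A^iB$, and let $x^\circ$ be the state of a continuous feasible control.

By Farkas' lemma, $U(x)\ne\emptyset$ if and only if $\mu^{\mathrm T}(Cx+f)\ge0$ for all $\mu\ge0$ with $D^{\mathrm T}\mu=0$. By (E), each such $\mu^{\mathrm T}C$ vanishes on $\mathcal R$. Thus $U(x)\neq\emptyset$ on $x^\circ(t)+\mathcal R$, and this set contains $x_u(t)$.

Let $\Pi(x,w)$ be the Euclidean projection of $w$ onto $U(x)$. It is Lipschitz on its domain [10, Proposition 4.1(d)]. Hoffman's bound [11] gives $|\Pi(x,w)-w|\le K|(Cx+Dw+f)^-|$. Solve, in $\mathcal R$,
$$\dot d=Ad+B[\Pi(x_u+d,u)-u],\qquad d(0)=0.$$
The control $\hat u=\Pi(x_u+d,u)$ has state $x_u+d$ and is feasible. Moreover $|\hat u-u|\le K(\rho_u+|d|)$, and Gronwall's inequality gives $\|d\|_\infty\le K\int_0^T\rho_u$.

(b) Let $u$ be feasible with $J(u)<\infty$. Put $u^j=u$ where $|u|\le j$, and $u^j=\Pi(x_u,0)$ elsewhere. Each $u^j$ is bounded, and $u^j\to u$ in $L^1$. Since $u^j\in U(x_u)$, we get $\|\rho_{u^j}\|_\infty\to0$.

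By (a), there are bounded feasible controls $\hat u^j$ with $\|\hat u^j-u^j\|_\infty\to0$. Their states tend uniformly to $x_u$. Dominated convergence gives $\Xi^{1/2}(x_u,u^j)\to\Xi^{1/2}(x_u,u)$ in $L^2$. Hence $J(\hat u^j)\to J(u)$. ∎

## 4. Preliminaries

An *algorithm* or *program* is a Turing machine. A real number is *lower* (*upper*) *semicomputable* if it is the supremum (infimum) of a computable sequence of rationals. It is *computable from* an infinite binary word $\tau$ if a program that can read $\tau$ approximates it to any requested accuracy.

The *jump* $\tau'$ is the word whose $e$th digit records whether the $e$th program, reading $\tau$, halts. We write $\tau^{(n)}$ for the $n$th iterated jump and $\mathbf 0$ for the zero word. A real number is *arithmetical* if it is computable from some $\mathbf 0^{(n)}$. Continuous functions have *Baire class* $0$, and pointwise limits of functions of class $n$ have class $n+1$.

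We use the following known facts. See [19, 20] for (a)–(c) and (e), and [12, Theorem 24.3] with [15, Chapter 3] for (d).

**Proposition 4.1.**

(a) *Some lower semicomputable number in $[0,1]$ is not computable. Some computable sequence of rationals in $[0,1]$ has an upper limit that is not the limit of any computable sequence of rationals.*

(b) *One program, reading $\tau$, lists finite words that converge digit by digit to $\tau'$. An $n$-fold iterated limit of a computable array of rationals is computable from $\mathbf 0^{(n)}$. The word $\mathbf 0^{(n+1)}$ is not computable from $\mathbf 0^{(n)}$.*

(c) *The truth of a $\Sigma_n$ formula of arithmetic with parameter $\tau$ is decided from $\tau^{(n)}$ by a program that can be computed from the formula.*

(d) *For each $n$, some $\Sigma_{n+1}$ formula defines a subset of $\{0,1\}^{\mathbb N}$ whose indicator function is not of Baire class $n$.*

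(e) *(Recursion theorem.) A program may be assumed to have access to its own text.*

## 5. The scheme and the main theorem

Let $h=T/N$ and $\delta>0$. Among the functions $u$ and $w\ge0$ that are constant on each of the $N$ grid intervals, we minimize

$$J(u)+\frac\delta2\|u\|^2+\frac1{2h}\|Cx_u+Du+f-w\|^2.\tag{2}$$

This is an MPC discretization with exact integration and softened constraints. It is a strictly convex QP and is always feasible. Denote its value by $v_{h,\delta}$, and put $v_h\triangleq v_{h,h}$. For rational data these values can be computed to any accuracy.

In the theorem below, part (I) gives convergence under either condition, and part (II) shows that one condition controls the error from one side only. Parts (III) and (IV) are the impossibility results. Part (V) returns to the setting of [10].

**Theorem 5.1.** *Consider problems (1) that satisfy (A) and (C).*

**(I: Convergence under either condition)** *If (D) or (E) holds, then $V=V_2$ and $v_h\to V$ as $h\downarrow0$. Moreover:*

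- *Under (D), $V$ is attained and $v_h\le V+Kh$. Every sequence of step sizes tending to zero has a subsequence along which the controls converge weakly in $L^2$, and the states uniformly, to an optimal pair.*
- *Under (E), if $V$ is finite, then $v_h\ge V-Kh$ for all small $h$.*

*Whether or not either condition holds, $V_2=\lim_{\delta\downarrow0}\lim_{h\downarrow0}v_{h,\delta}$.*

**(II: The possible values)** *A number in $[0,1]$ is the value $V$ of a rational problem satisfying (D) if and only if it is lower semicomputable. It is the value of a rational problem satisfying (E) if and only if it is upper semicomputable.*

**(III: No convergent algorithm)** *Let $(r_j)$ be a computable sequence of rationals in $[0,1]$. There is a rational problem in which $V$ is attained and*
$$V=V_2=V_\infty=\limsup_j r_j .$$
*There is also a rational problem with $V_{\rm rel}=-\limsup_jr_j$. For a suitable sequence, neither number is the limit of any computable sequence of rationals.*

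**(IV: No fixed number of limits)** *Every arithmetical number in $[0,1]$ is the attained value $V$ of a rational problem. From any sentence of first-order arithmetic one can compute a rational problem with $V=0$ if the sentence is true and $V=1$ otherwise. For each $n$:*

- *some rational problem has a value $V$ that is not an $n$-fold iterated limit of any computable array of rationals;*
- *there is a continuous family of problems with real data, indexed by $\{0,1\}^{\mathbb N}$ and differing only in entries of $C$, on which $V$ is not of Baire class $n$.*

**(V: No rate for the states)** *Let $\mathcal S$ be an algorithm that assigns a rational number $\mathcal S(\mathcal P,N)$ to each positive integer $N$ and each rational problem $\mathcal P$ whose only constraint is a box for $u$. Let $\varphi(N)$ be a computable sequence of positive rationals tending to zero. Then there is such a problem, satisfying (D) and (E), in which all optimal states have the same value $\alpha^*$ of $x_1(1)$ and*
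$$\limsup_{N\to\infty}\frac{|\mathcal S(\mathcal P,N)-\alpha^*|}{\varphi(N)}=\infty .$$

The last statement of (IV) does not involve computability. The value of a finite QP is a semialgebraic function of its coefficients, and so has Baire class one. That statement therefore excludes, for any fixed number of limits, every family of QPs whose coefficients depend continuously on the data. Part (V) applies to the backward Euler scheme of [10], with any programmed rule for selecting a solution of each QP.

## 6. Convergence analysis

**Lemma 6.1.** *Under (A), every feasible $u\in L^2$ satisfies*
$$v_{h,\delta}\le J(u)+\tfrac\delta2\|u\|^2+Kh(1+\|u\|^2).$$

*Proof.* Let $\bar u$ and $\bar x$ be the averages of $u$ and $x_u$ over the grid intervals. Put $w=C\bar x+D\bar u+f\ge0$.

The function $H(t)=\int_0^t(\bar u-u)$ vanishes at the grid points and satisfies $\|H\|\le h\|u\|$. Integration by parts gives
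$$x_{\bar u}(t)-x_u(t)=BH(t)+\int_0^tAe^{A(t-t')}BH(t')\,dt'.$$
Also $\|x_u-\bar x\|\le h\|\dot x_u\|$. Hence
$$\|x_{\bar u}-\bar x\|+|x_{\bar u}(T)-x_u(T)|\le Kh(1+\|u\|).$$

The residual in (2) at $(\bar u,w)$ is $C(x_{\bar u}-\bar x)$, so the penalty is at most $Kh(1+\|u\|^2)$. By Jensen's inequality, $\|\bar u\|\le\|u\|$, and the running cost of $(\bar x,\bar u)$ is at most that of $(x_u,u)$. Replacing $\bar x$ by $x_{\bar u}$, and $x_u(T)$ by $x_{\bar u}(T)$, changes the cost by at most $Kh(1+\|u\|^2)$. ∎

*Proof of Theorem 5.1(I).* Lemma 6.1 gives $\limsup v_h\le V_2$. If $u_h$ is the optimal control of (2) with $\delta=h$, then
$$J(u_h)+\frac{\|\rho_{u_h}\|^2}{2h}\le v_h.\tag{3}$$

Suppose (D) holds. Lemma 3.1 gives $V=V_2$ and shows that $u_h$ is bounded in $L^2$ for $h\le1$. Then (3) yields $\|\rho_{u_h}\|\to0$. Both $J$ and $u\mapsto\|\rho_u\|$ are weakly lower semicontinuous. Hence every weak limit point $u^*$ is feasible, and $J(u^*)$ is at most the lower limit of $v_h$ along the subsequence. It follows that $u^*$ is optimal and $v_h\to V$. Weak convergence of controls implies uniform convergence of states. Lemma 6.1 applied to $u^*$ gives $v_h\le V+Kh$.

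Suppose (E) holds. Lemma 3.2(b) gives $V=V_2$, which settles the case $V=-\infty$. Let $V$ be finite. Put $\varepsilon=\|\rho_{u_h}\|$, take $\hat u$ from Lemma 3.2(a) for $u=u_h$, and put $\Delta=J(\hat u)-V\ge0$.

Fix a feasible $u_0\in L^2$. The midpoint of $\hat u$ and $u_0$ is feasible, so
$$\tfrac14\|L(\hat u-u_0)\|^2=J(\hat u)+J(u_0)-2J\big(\tfrac12(\hat u+u_0)\big)\le\Delta+J(u_0)-V.$$
Thus $\|\nabla J(\hat u)\|\le K(1+\sqrt\Delta)$. Convexity and (3) give
$$v_h\ge V+\Delta-K(1+\sqrt\Delta)\varepsilon+\frac{\varepsilon^2}{2h}\ge V+\Delta-K^2h(1+\Delta).$$
This is at least $V-K^2h$ when $K^2h\le1$.

Finally, fix $\delta>0$. The problem with $R+\delta I$ in place of $R$ satisfies (D), and the argument for (D) did not need the additional term $\frac h2\|u\|^2$. So $v_{h,\delta}$ tends to the minimum of $J(u)+\frac\delta2\|u\|^2$ over the feasible controls. This minimum decreases to $V_2$ as $\delta\downarrow0$. ∎

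## 7. Computations inside the constraints

### 7.1 Stage systems

A *stage system* consists of a polytope $\mathcal V_0\subseteq[0,1]^d$, two marked coordinates $\alpha$ and $a$, and finitely many *tests* $\psi_l(\theta;v,v')$. Each test is a polynomial of degree at most two in $\theta$, with coefficients that are rational affine functions of $(v,v')$. Linear inequalities in $(v,v')$ are tests of degree zero.

A *run* is a sequence $v_0,v_1,\ldots$ in $[0,1]^d$ with $v_0\in\mathcal V_0$ and
$$\psi_l(\theta;v_k,v_{k+1})\ge0\qquad\text{for all }l,\ k\text{ and }\theta\in[0,1].$$
A run is *vanishing* if $a_k\to0$. The runs form a convex set, but they can still be forced to follow a machine.

A *machine* has finitely many locations, finitely many stacks holding infinite binary words, and two registers $\varrho,o\in[0,1]$. Initially the first stack holds an input $\tau$, the other stacks hold $\mathbf 0$, and $\varrho=o=0$. Each step is determined by the location and the top digits of the stacks. A step does the following:

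- it moves to a new location;
- on each stack, it pushes a digit, pops one, or does nothing;
- it performs at most one of $\varrho\leftarrow\varrho/2$, $\ \varrho\leftarrow(1+\varrho)/2$ and $(o,\varrho)\leftarrow(\varrho,0)$.

Two stacks simulate a Turing tape. Hence a program that reads $\tau$ and prints dyadic rationals in $[0,1)$ can be converted effectively into a machine whose output register $o$ passes through the printed values in order.

Encode words by the continuous map $z$ determined by
$$z(0\tau)=z(\tau)/4,\qquad z(1\tau)=(1+z(\tau))/2 .$$
The code lies in $[0,\frac14]$ if the top digit is $0$, and in $[\frac12,1]$ if it is $1$. Represent a configuration by the unit vector $\pi$ of its location, the registers, and the pair $(z_i,\bar z_i)=(z,z^2)$ for each stack $i$. Add one auxiliary coordinate $b_i$ per stack.

**Lemma 7.1.** *For each machine one can compute tests with the following property. If $v$ represents a configuration, then exactly one $v'\in[0,1]^d$ passes all tests, and it represents the next configuration.*

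*Proof.* For each stack impose
$$2(\theta^2-2\theta z_i+\bar z_i)\ge b_i'(\tfrac38-\theta),\qquad 2(\theta^2-2\theta z_i+\bar z_i)\ge(1-b_i')(\theta-\tfrac38).$$
The left sides equal $2(\theta-z_i)^2$. Taking $\theta=z_i$ forces $b_i'=0$ when $z_i\le\frac14$, and $b_i'=1$ when $z_i\ge\frac12$. These values do pass the tests, because $2(t+\frac18)^2\ge t$ for all $t$. Thus $b'$ is the vector of top digits.

Pushing and popping are affine in $z$, so they act affinely on $(z,z^2)$. For each location $\kappa$ and binary vector $\beta$, the corresponding step is therefore a rational affine map $F^{\kappa,\beta}$. For every coordinate $j$ other than the $b_i$, impose
$$|v'_j-F_j^{\kappa,\beta}(v)|\le M\Big(1-\pi_\kappa+\sum_i\big[\beta_i(1-b_i')+(1-\beta_i)b_i'\big]\Big),$$
where $M$ bounds the left sides on the unit cube. The bracket is zero for the actual location and top digits, and at least one for every other pair $(\kappa,\beta)$. ∎

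### 7.2 A clock

Put $t_j=2-2^{1-j}$. *Phase* $j$ is the interval $[t_j,t_{j+1}]$. It has length $2^{-j}$ and *colour* $j \bmod 12$. On $[0,3]$, with controls $\sigma_i$ indexed modulo 12, consider

$$
\begin{gathered}
\sigma\ge0,\qquad\sum_i\sigma_i\le1,\qquad\dot\Gamma=\sum_i\sigma_i,\qquad\Gamma\le2,\\
\ddot y_i=\sigma_{i-2}-6\sigma_{i-1}+8\sigma_i,\qquad y_i\ge0 .
\end{gathered}\tag{4}
$$

The initial values are $(y_0,\dot y_0)=(4,-8)$ and $(y_1,\dot y_1)=(2,2)$. All others are zero.

**Lemma 7.2.** *System (4) has exactly one trajectory. Almost everywhere, $\sigma$ is the unit vector of the current colour on $[0,2)$, and $\sigma=0$ on $(2,3]$.*

*Proof.* Let $\ell=2^{-j}$. Let $Y_j$ start at rest at zero and have accelerations $1,-6,8$ on the phases $j-2,j-1,j$. These phases have lengths $4\ell,2\ell,\ell$; we extend the definition to phases $-2$ and $-1$. At the ends of the three phases, $(Y_j,\dot Y_j)$ equals
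$$(8\ell^2,4\ell),\qquad(4\ell^2,-8\ell),\qquad(0,0).$$
The first and last pieces are nonnegative multiples of squares, and the middle piece is concave. Hence $Y_j\ge0$. Extend $Y_j$ by zero. The stated control produces $y_i=\sum_{j\ge0,\ j\equiv i}Y_j$, so it is feasible.

Now suppose that a feasible control agrees with the stated one before $t_j$, and let $i$ be the colour of phase $j$. Then $(y_i,\dot y_i)(t_j)=(4\ell^2,-8\ell)$. Since $8-\ddot y_i\ge7(1-\sigma_i)$,
$$0\le y_i(t_{j+1})=-\int_{t_j}^{t_{j+1}}(t_{j+1}-t)(8-\ddot y_i)\,dt\le-7\int_{t_j}^{t_{j+1}}(t_{j+1}-t)(1-\sigma_i)\,dt .$$
Thus $\sigma_i=1$ almost everywhere on phase $j$. Induction determines $\sigma$ on $[0,2)$. Then $\Gamma(2)=2$ forces $\sigma=0$ afterwards. ∎

With this clock, a linear inequality $F(x,u)\ge0$ can be imposed *in colour $i$* through the constant-coefficient constraint $F(x,u)\ge-M(1-\sigma_i)$.

### 7.3 Realizing runs in continuous time

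Fix a stage system. Append to $v$ a coordinate equal to $1$, so that the tests become linear in $(v,v')$. Add tests stating that this coordinate is preserved and that the other coordinates of $v'$ lie between zero and it.

We need one fact about a double integrator $Z$. Take five consecutive intervals of lengths $4\ell,2\ell,\ell,\ell/2,\ell/4$, and a polynomial $\psi$ of degree at most two. There are constant accelerations $g_1(\psi),\ldots,g_5(\psi)$ on these intervals with the following properties:

- $Z$ starts and ends at rest at zero;
- $Z=\ell^2\psi(\theta)$ at time $\theta\ell$ into the third interval;
- each $g_i$ is a rational linear function of $\psi$, independent of $\ell$.

To see this, rescale time so that $\ell=1$ and take $g_3=\psi''$. On consecutive intervals of lengths $L_1,L_2$, two accelerations act on position and velocity through a matrix with determinant $L_1L_2(L_1+L_2)/2\neq0$. This determines $g_1,g_2$ and $g_4,g_5$.

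To the clock add two *banks* $X^0,X^1\in\mathbb R^{d+1}$, whose velocities are controls. For each test add a double integrator $Z_l$, whose acceleration is a control. The initial conditions are
$$X^0(0)\in\{1\}\times\mathcal V_0,\qquad X^1(0)=0,\qquad Z_l(0)=\dot Z_l(0)=0.$$

*Stage* $k$ consists of the phases $6k,\ldots,6k+5$. During stage $k$, call $X^{k\bmod2}$ the old bank and the other one the new bank. The colour determines both the parity of $k$ and the position within the stage. We can therefore impose the following rules by colour.

1. The old bank is constant throughout the stage. The new bank is constant except in phase $6k$.
2. In phase $6k$, $\ddot Z_l=0$. In phase $6k+i$, for $1\le i\le5$,
$$\ddot Z_l=g_i\big(\psi_l(\cdot\,;X^{\rm old},64X^{\rm new})\big).$$
3. In phase $6k+3$, $Z_l\ge0$.

Also bound all controls in absolute value by $M$, and call the resulting system $\Sigma_2$. The system $\Sigma_1$ has one more state $s$. Its initial value is free, its derivative is an unbounded control, and

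$$|\dot X^0_a|\le s,\qquad|\dot X^1_a|\le s,\qquad s\le64\sum_i\sigma_i .\tag{5}$$

**Lemma 7.3.** *One can compute $M$ from the tests so that the following statements hold.*

(a) *Every trajectory of $\Sigma_2$ determines a run with $X^0(0)=v_0$. For a trajectory of $\Sigma_1$, this run is vanishing.*

(b) *Every run arises from a trajectory of $\Sigma_2$, and every vanishing run from a trajectory of $\Sigma_1$. The states of these trajectories, and all controls except $\dot s$, are bounded by $M$. If $a_k=0$ for all large $k$, then $\dot s$ is bounded too.*

*Proof.* (a) Define $v_{k+1}$ as $64^{k+1}$ times the new bank at the end of phase $6k$. By rule 1, during the remaining five phases of the stage,
$$(X^{\rm old},64X^{\rm new})=64^{-k}(v_k,v_{k+1}).$$
By rule 2 and induction, each $Z_l$ begins each stage at rest at zero. On phase $6k+3$, of length $\ell$, it equals $64^{-k}\ell^2\psi_l(\theta;v_k,v_{k+1})$. Rule 3 shows that $(v_k)$ is a run.

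In $\Sigma_1$, (5) and Lemma 7.2 give $s=0$ on $[2,3]$. Let $s_k$ be the maximum of $s$ on phase $6k$. Since $s$ is continuous, $s_k\to0$.

Phase $6k$ has length $64^{-k}$. For $k\ge1$, the new bank moves during this phase from $64^{-(k-1)}v_{k-1}$ to $64^{-(k+1)}v_{k+1}$. Hence
$$64a_{k-1}\le s_k+a_{k+1}/64 .$$
Since $0\le a_k\le1$, taking upper limits gives $a_k\to0$.

(b) Given a run, move the new bank during phase $6k$ with constant velocity $v_{k+1}/64-64v_{k-1}$, where $v_{-1}=0$. Follow rule 2 for the $Z_l$, and set all these controls to zero after time $2$. The resulting states and controls are bounded independently of the run and of $M$. We can therefore choose $M$ so that every constraint belonging to an inactive colour holds.

For a vanishing run, put $\bar a_k=\sup_{j\ge k}a_j$ and $\bar a_{-1}=1$. Define $s$ by linear interpolation of the values
$$s(0)=64,\qquad s(t_{6k+6})=64\bar a_{k-1}\quad(k\ge0),$$
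and put $s=0$ on $[2,3]$. This function is continuous and nonincreasing, and it is locally Lipschitz away from $t=2$. It is therefore absolutely continuous. On phase $6k$ it is at least $64\bar a_{k-1}$, so (5) holds. If $a_k$ is eventually zero, then $s$ has finitely many linear pieces. ∎

### 7.4 The initial state and condition (C)

It remains to fix the initial state and to provide a continuous feasible control.

**Proposition 7.1.** *Each stage system yields problems $\mathcal P_1,\mathcal P_2,\mathcal P_3$ of the form (1), with $T=4$, as follows.*

(a) *$\mathcal P_1$ satisfies (C). If a vanishing run exists, then $V$ is the infimum of $\alpha_0$ over the vanishing runs, and $V$ is attained when that infimum is. Also $V_\infty\le\alpha_0$ for every run with $a_k$ eventually zero.*

(b) *$\mathcal P_2$ satisfies (C) and (D). If a run exists, then $V$ is the infimum of $\alpha_0$ over all runs.*

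(c) *The feasible controls of $\mathcal P_3$ lie in a fixed box. The values $x_1(1)$ of its feasible trajectories are exactly the values $\alpha_0$ of the runs.*

*In each problem the objective is the integral of one control, which is constrained to be nonnegative. If $\mathcal V_0$ is rational, then the problems are rational and can be computed from the stage system. If the coefficients defining $\mathcal V_0$ vary in a bounded set, then only the corresponding entries of $C$ vary.*

*Proof.* Start from $\Sigma_1$ for $\mathcal P_1$, and from $\Sigma_2$ otherwise. Add a constant state $m$ and multiply every constant term by $m$. The system becomes
$$\dot x=\hat Ax+\hat Bu,\qquad\hat Cx+\hat Du\ge0,\qquad\hat Ex(0)\ge0.$$
The last inequalities include $m\ge0$ and $X^0_\alpha\ge0$, and they do not involve $s$.

We work on $[-1,3]$ and shift time by one at the end. Add states $t,G,\chi$ and controls $\eta,g,\gamma$. All states start at zero, except that $t$ starts at $-1$. Minimize $\int\gamma$ subject to

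$$
\begin{gathered}
\dot x=\hat Ax+\hat Bu+\eta,\qquad\dot t=1,\qquad\dot G=g,\qquad\dot\chi=\gamma,\\
\max(0,-t)\le g\le1,\qquad G\le\tfrac12,\qquad0\le\gamma\le1,\qquad m\le1,\\
|\eta|_\infty\le M'g,\qquad\hat Cx+\hat Du\ge-M'g\mathbf 1,\\
\hat Ex\ge-M'(2g+t)\mathbf 1,\qquad\chi\ge1-m+X^0_\alpha-M'(2g+t).
\end{gathered}
$$

Here $\mathbf 1$ is the vector of ones, and $M'\ge2$ is chosen below. For $\mathcal P_3$, also impose $m\ge1-M'(2g+t)$.

The bound on $G$ forces $g=\max(0,-t)$ almost everywhere, so $2g+t=|t|$. In $\mathcal P_1$ and $\mathcal P_2$, the choice $x=0$, $u=0$, $\eta=0$, $\gamma=1$ is feasible and has continuous controls. This proves (C). In $\mathcal P_2$ and $\mathcal P_3$, every control has two-sided bounds. This gives (D) and the box in (c).

*From trajectories to runs.* Along a feasible trajectory, the homogenized system holds on $[0,3]$. Continuity gives $\hat Ex(0)\ge0$ and shows that the cost is at least
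$$\chi(0)\ge1-m(0)+X^0_\alpha(0).$$
If $m(0)=0$, the cost is at least one. If $m(0)>0$, division by $m(0)$ and Lemma 7.3(a) give a run, which is vanishing in the case of $\mathcal P_1$. The cost is then at least $1-m(0)+m(0)\alpha_0\ge\alpha_0$. In $\mathcal P_3$ we have $m(0)=1$, so $X_\alpha^0(0)=\alpha_0$. We list this coordinate first.

*From runs to trajectories.* Take a trajectory from Lemma 7.3(b), with $m=1$. Let $u_0$ be its control in phase $0$, with $\dot s$ replaced by zero. Let $\hat x$ solve $\dot{\hat x}=\hat A\hat x+\hat Bu_0$ backwards from $x(0)$. On $[-1,0]$ put
$$x=(1-t^2)\hat x,\qquad u=(1-t^2)u_0,\qquad\eta=-2t\hat x,\qquad\gamma=\alpha_0 .$$
On $[0,3]$ put $\eta=0$ and $\gamma=0$.

The dynamics hold, and $|\eta|\le Kg$. Each relaxed inequality holds without relaxation at time zero. On $[-1,0]$ its terms are Lipschitz in $t$, uniformly over the runs. On $[0,3]$ the same is true for the inequalities relaxed by $2g+t$, because they involve neither $s$ nor $u$. All constraints therefore hold for a sufficiently large $M'$, which can be computed from the bounds in Lemma 7.3. The cost is $\alpha_0$. ∎

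## 8. Proofs of the negative results

### 8.1 Taking limits

In the stage systems below, a *parameter* is a coordinate kept constant by the test $v'_j=v_j$. The coordinate $\alpha$ is always a parameter. Machines are included side by side through Lemma 7.1, with their initial configurations prescribed by $\mathcal V_0$.

**Proposition 8.1.** *Let $n\ge0$. Suppose a program, reading $\tau^{(n)}$, prints an infinite sequence of rationals $r_j\in[0,1]$. Then there is a problem satisfying (A) and (C) whose value is attained and equals*
$$V=\limsup_jr_j .$$
*If $n=0$, then also $V=V_\infty$. The data depend on $\tau$ only through entries of $C$, and they do so continuously. For $\tau=\mathbf 0$ they are rational and can be computed from $n$ and the program.*

*Proof.* After rounding, we may assume that the $r_j$ are dyadic and less than one. Introduce parameters $(\zeta_\nu,\bar\zeta_\nu)$ for $0\le\nu\le n$. The polytope $\mathcal V_0$ fixes
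$$(\zeta_0,\bar\zeta_0)=(z(\tau),z(\tau)^2)$$
and leaves the other pairs, and $\alpha$, free in $[0,1]$.

By Proposition 4.1(b) and the continuity of $z$, there are two machines whose outputs on any input $\omega$ converge to $z(\omega')$ and $z(\omega')^2$, respectively. For each $1\le\nu\le n$, include copies of both, with outputs $o^\nu$ and $\bar o^\nu$. Tie the initial coordinates of their input stacks to $(\zeta_{\nu-1},\bar\zeta_{\nu-1})$.

Include also a machine for the given program, with output $o$ and input coordinates $(\zeta_n,\bar\zeta_n)$. Add the tests
$$a\ge|o^\nu-\zeta_\nu|,\qquad a\ge|\bar o^\nu-\bar\zeta_\nu|\quad(1\le\nu\le n),\qquad a\ge o-\alpha .\tag{6}$$

Consider a vanishing run. We claim that $(\zeta_\nu,\bar\zeta_\nu)$ represents $\tau^{(\nu)}$ for each $\nu$. This holds for $\nu=0$. If it holds for $\nu-1$, then Lemma 7.1 forces the two machines at level $\nu$ to compute correctly. Since $a_k\to0$, (6) forces $\zeta_\nu$ and $\bar\zeta_\nu$ to equal the limits of their outputs. This proves the claim.

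The last machine therefore reads $\tau^{(n)}$, and (6) gives $\alpha\ge\limsup_j r_j$.

Conversely, take the correct parameters, the correct computations, and any $\alpha\in[\limsup_j r_j,1]$. Let $a_k$ be the least nonnegative number allowed by (6). This is a vanishing run. If $n=0$, then $a_k$ is eventually zero whenever $\alpha>\limsup_j r_j$ or $\alpha=1$. Proposition 7.1(a) completes the proof. ∎

### 8.2 The dual problem

**Lemma 8.1.** *Let $\mathcal P$ be a rational problem of type $\mathcal P_1$ or $\mathcal P_2$. There is a rational problem $\mathcal P^*$ satisfying (A) and (C) with*
$$V_{\rm rel}(\mathcal P^*)=-V_2(\mathcal P).$$
*If $\mathcal P$ satisfies (D), then $\mathcal P^*$ satisfies (E) and $V(\mathcal P^*)=-V(\mathcal P)$.*

*Proof.* The objective of $\mathcal P$ is $J(u)=\int q^{\mathrm T}u$. Let $\mathcal P^*$ minimize
$$J^*(\mu)=\xi^{\mathrm T}\lambda(0)+\int_0^T(r^{\mathrm T}\lambda+f^{\mathrm T}\mu)\,dt$$
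subject to
$$-\dot\lambda=A^{\mathrm T}\lambda+C^{\mathrm T}\mu,\qquad\lambda(T)=0,\qquad\mu\ge0,\qquad B^{\mathrm T}\lambda+D^{\mathrm T}\mu=q.$$
After time reversal, this has the form (1). One constraint of $\mathcal P$ is $q^{\mathrm T}u\ge0$. The corresponding constant unit vector $\mu$ is feasible with $\lambda=0$, so (C) holds.

Attach multipliers $u\in L^2$ to the equality and $w\in L^2$, $w\ge0$, to the constraint $\mu\ge0$. Integration by parts turns the Lagrangian into
$$\int_0^T\mu^{\mathrm T}(Cx_u+Du+f-w)\,dt-J(u).$$
Its infimum over $\mu\in L^2$ is $-J(u)$ if $w=Cx_u+Du+f$, and $-\infty$ otherwise. The Lagrangian dual value is therefore $-V_2(\mathcal P)$.

Let $\Phi$ be the convex value function of $\mathcal P^*$, with controls in $L^2$, under $L^2$ perturbations of the constraints. It is finite at zero. It has a continuous affine minorant, because $\mathcal P$ has a feasible control in $L^2$. By the Fenchel–Moreau theorem [16], its lower limit at zero equals the dual value. That lower limit is $V_{\rm rel}(\mathcal P^*)$.

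Now let $\mathcal P$ satisfy (D). Write the equality in $\mathcal P^*$ as two inequalities. A nonnegative combination of the constraints cancels the control $\mu$ exactly when its weights satisfy $w=Du$. Here $w\ge0$ weights $\mu\ge0$, and $u$ is the difference of the other two weights. Since $R=0$, (D) gives $u=0$. The state coefficient $-Bu$ of the combination then vanishes, which proves (E).

Because $J^*$ is linear, Lemma 3.2 gives $V_{\rm rel}(\mathcal P^*)=V(\mathcal P^*)$. Part (I) gives $V_2(\mathcal P)=V(\mathcal P)$. ∎

### 8.3 Proof of parts (II)–(V) of Theorem 5.1

*Part (II).* Take $K$ rational in part (I). Under (D), $V$ is the supremum of $v_h-Kh$, so it is lower semicomputable. Under (E), a finite $V$ is the infimum of $v_h+Kh$ over small $h$, so it is upper semicomputable.

Conversely, a lower semicomputable $\omega\in[0,1]$ is the supremum of the outputs $o_k$ of a machine with input $\mathbf 0$. Add the test $\alpha\ge o$. Runs exist exactly for $\alpha\in[\omega,1]$, so $\mathcal P_2$ has value $\omega$.

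By Lemma 8.1, its dual satisfies (E) and has value $-\omega$. Adding a constant state with a linear cost changes this value to $1-\omega$. Every upper semicomputable number in $[0,1]$ has this form.

*Part (III).* Apply Proposition 8.1 with $n=0$ and $\tau=\mathbf 0$, and then Lemma 8.1. The last assertion is Proposition 4.1(a).

*Part (IV).* An arithmetical number in $[0,1]$ is the limit of a sequence in $[0,1]$ printed by a program reading some $\mathbf 0^{(n)}$. Proposition 8.1 therefore applies.

For a given sentence, use Proposition 4.1(c) to print the constant sequence $0$ or $1$, according to its truth.

The arithmetical number $z(\mathbf 0^{(n+1)})$ computes the word $\mathbf 0^{(n+1)}$. By Proposition 4.1(b), it is not an $n$-fold iterated limit of a computable array.

Finally, take the set in Proposition 4.1(d). By Proposition 4.1(c), one program reading $\tau^{(n+1)}$ prints the value of its indicator at $\tau$. Proposition 8.1 gives a continuous family of problems on which $V$ equals this indicator.

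*Part (V).* Consider a program that prints pairs of dyadic numbers in $[0,1)$. Represent it by two machines with outputs $o^-$ and $o^+$, and impose the tests
$$o^-\le\alpha\le1-o^+.$$
Form $\mathcal P_3$, and let $\mathcal U$ be a box containing its feasible controls. Compute a bound $M''$ for $|Cx_u+Du+f|_\infty$ over all controls with values in $\mathcal U$.

Define $\mathcal P$ by keeping the dynamics of $\mathcal P_3$ and replacing its objective and constraints with
$$\text{minimize }\tfrac12\int_0^T|e|^2dt,\qquad\dot e=Cx+Du+f-w,\quad e(0)=0,\qquad u\in\mathcal U,\quad0\le w\le M''\mathbf 1 .$$
This problem has only box constraints, so it satisfies (A), (C), (D) and (E). If $\mathcal P_3$ is feasible, then $\mathcal P$ has value zero, and its optimal trajectories are exactly the feasible trajectories of $\mathcal P_3$.

The data of $\mathcal P$ can be computed from the program. By Proposition 4.1(e), we may choose the program to compute its own $\mathcal P$ and then proceed as follows. Put $I_0=[0,1]$. Given an interval $I_j$ of length $4^{-j}$:

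1. Find $N_j$, larger than all earlier choices, with $\varphi(N_j)\le4^{-j}/(j+1)$.
2. Let $I_{j+1}$ be the leftmost quarter of $I_j$ if $\mathcal S(\mathcal P,N_j)$ is at least the midpoint of $I_j$. Otherwise let it be the rightmost quarter.
3. Print the left endpoint of $I_{j+1}$ and one minus its right endpoint.

The intervals intersect in one point $\alpha^*$, and runs exist exactly for $\alpha=\alpha^*$. By Proposition 7.1(c), every optimal trajectory of $\mathcal P$ has $x_1(1)=\alpha^*$. By construction,
$$|\mathcal S(\mathcal P,N_j)-\alpha^*|\ge4^{-j-1}\ge\tfrac14(j+1)\varphi(N_j).$$
This completes the proof of Theorem 5.1. ∎

## 9. Concluding remarks

For constant data, each of the two matrix conditions of [10] is enough for the optimal values of a suitable time-stepping scheme to converge. They cannot both be removed without a replacement, whatever algorithm is used. This obstruction occurs with a linear objective, a finite horizon and an attained optimum, and passing to the relaxed value does not remove it.

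The examples have large dimension, and in part (IV) the dimension grows with the number of limits. The problems of Proposition 7.1 have no strictly feasible trajectory. We make no claim about generic data, and we have not addressed the regularity of costates. It remains to determine the smallest dimension in which convergence fails, and whether a single rational problem can have a value that is not arithmetical.
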